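# How fast GMRES-type methods can approach a least-squares solution when the data contain Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

GMRES-type methods reach a least-squares solution of an inconsistent system $Ax=b$ when $A^\dagger$ is a polynomial in $A$, and also when the image of the Krylov space fills the range of $A$. We ask whether anything else can make them accurate. Let $A$ be any fixed square matrix, and let $b$ contain white Gaussian noise. We show that, with high probability, every vector in the $m$th Krylov space has squared error at least $1-\varepsilon$ times that of the best approximation of $A^\dagger$ by a polynomial of degree less than $m$ plus a matrix of rank at most $c(\varepsilon)m$. For pure noise, a converse holds when the Krylov space is augmented by a suitable fixed subspace. We also give explicit lower bounds in terms of the angles between the ranges of $A$ and $A^T$, and an analogue for Tikhonov regularization. For a zero-padded overdetermined system with full column rank and pure noise data, the expected squared residual follows a straight line until breakdown, up to the leverage of the leading equations.

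*AMS classification:* 65F10; 65F20; 60B20

*Keywords:* Krylov methods; Singular linear systems; Least squares; Lower bounds

## 1. Introduction

Consider a possibly singular and inconsistent linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1.1}$$

and let $x^\dagger=A^\dagger b$ be its minimal norm least-squares solution. Put

$$\mathcal K_m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\},\qquad \mathcal K_m^*=A\mathcal K_m\subseteq\mathcal K_{m+1}.$$

The $m$th iterate $x_m$ of GMRES [22] minimizes $\|b-Ax\|$ over $\mathcal K_m$. That of the range restricted method RRGMRES of Calvetti, Lewis and Reichel [7] minimizes it over $\mathcal K_m^*$. We assume exact arithmetic and a zero initial vector. Progress is measured by the *excess*

$$\|A(x-x^\dagger)\|^2=\|b-Ax\|^2-\|b-Ax^\dagger\|^2 .$$

Two reasons for the excess to vanish appear in [7]. The first is range symmetry, $\mathcal R(A)=\mathcal R(A^T)$, treated for GMRES by Brown and Walker [6] and for RRGMRES in [7, Theorem 3.2]. It holds exactly when $A^\dagger$ is a polynomial in $A$ [21]. The second is a breakdown so late that the image of the Krylov space is all of $\mathcal R(A)$; cf. [7, Theorems 2.2 and 3.3]. Then $A^\dagger$ has rank at most $m$. In response to a question of Plemmons, [7, Section 5] uses the second reason to solve overdetermined systems without the transpose, after appending zero columns.

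These results concern the last step, whereas an iterative method is useful only if it can be stopped early. We therefore ask: *can an early iterate be close to a least-squares solution for any reason other than a combination of these two?* The iterate is a polynomial in $A$ applied to $b$, but the polynomial is chosen after $b$ is known, so it might do far better than any fixed one.

**Example 1.1.** Let $A_1\in\mathbb R^{r\times r}$ be symmetric with distinct eigenvalues in $[1,2]$. Suppose that each equation is measured twice, with independent standard Gaussian errors. The padded matrix is

$$A=\begin{pmatrix}A_1&0\\A_1&0\end{pmatrix}.$$

GMRES almost surely finds a least-squares solution at step $r$. By Theorem 4.1 below, its expected excess at step $m\le r$ is at least $(r-m)/2$. The conjugate gradient method for the normal equations multiplies the initial excess by at most $4\cdot9^{-m}$.

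Throughout the paper,

$$b=\hat b+g, \tag{1.2}$$

where $\hat b$ is an arbitrary fixed vector and $g$ is standard Gaussian. For noise of variance $\sigma^2$, multiply all squared bounds by $\sigma^2$.

Under (1.2) the answer to the question is no. With probability at least $1-\mathrm e^{-m}$, every $x\in\mathcal K_m$ satisfies

$$\|A(x-x^\dagger)\|^2\ \ge\ (1-\varepsilon)\inf_{\deg p<m,\ \operatorname{rank}R\le cm}\|A(A^\dagger-p(A)-R)\|_F^2, \tag{1.3}$$

where $0<\varepsilon\le1/2$ and $c=O(\varepsilon^{-2}\log(1/\varepsilon))$. Neither the factor $1-\varepsilon$ nor $c$ depends on $n$, $m$ or $A$. The factor cannot be replaced by a constant larger than one, and the rank must grow linearly with $m$.

Morikuni and Rozložník [20] relate the angles between $\mathcal R(A)$ and $\mathcal R(A^T)$ to the conditioning of the Hessenberg problems in GMRES. We show that these angles also limit convergence in exact arithmetic. Recent lower bounds for transpose-free computation [8,10,15] apply to all algorithms, but use specially constructed or random matrices. Ours concern Krylov spaces only, but hold for each individual matrix. The poor performance of GMRES-type methods on some ill-posed problems has been attributed to mixing of singular vectors and to nonnormality [13,16]. Theorem 4.2 supplies a lower bound of this kind.

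The main tool is Theorem 2.4, which extends a result of Brešar and Šemrl [5], itself a sharpening of a lemma of Amitsur. They show that if $k+1$ real operators take linearly dependent values at every vector, then some nontrivial combination of them has rank at most $k$. Theorem 2.4 is a quantitative version for a single random vector. Unlike covering arguments for linear families of matrices, such as that in [1], it requires no choice of scale.

Section 2 proves this theorem, and Section 3 derives (1.3) and its converse. Section 4 gives explicit bounds for singular and nearly singular matrices, Section 5 treats overdetermined systems, and Section 6 concludes.

We end this section with some notation. Let $r=\operatorname{rank}(A)$. Let $P$ and $P'$ be the orthogonal projectors onto $\mathcal R(A)$ and $\mathcal R(A^T)$, and let $\theta_1\ge\dots\ge\theta_r$ be the principal angles between these spaces. The nonzero singular values of $P(I-P')$ are the nonzero $\sin\theta_i$. Singular values are ordered decreasingly, and

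$$\tau_d(M)^2=\sum_{i>d}\sigma_i(M)^2=\min_{\operatorname{rank}R\le d}\|M-R\|_F^2 .$$

We often use Weyl's inequality in the form

$$\sigma_i(M-R)\ge\sigma_{i+l}(M),\qquad \tau_d(M-R)\ge\tau_{d+l}(M)\qquad(\operatorname{rank}R\le l). \tag{1.4}$$

The symbols $\xi_1,\xi_2,\dots$ denote independent standard Gaussian variables.

## 2. Linear spaces of matrices applied to a Gaussian vector

We wish to bound $\|Mg\|$ from below for all $M$ in a linear space at once. If $\|Mg\|$ is small, then $g$ is close to the null space of a random compression of $M$. These null spaces sweep out a variety of small degree, and after complexification we can bound the probability of being near it.

Let $V\subset\mathbb C^n$ be an irreducible algebraic cone of complex dimension $q\ge1$ and degree $\delta$. Let $\mu$ be $2q$-dimensional volume on $V$. We use two classical facts.

- The volume of $V$ inside the ball of radius $s$ about the origin is $\delta\pi^qs^{2q}/q!$ [9]. Hence
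$$\int_V \mathrm e^{-a\|x\|^2}d\mu=\delta(\pi/a)^q,\qquad a>0. \tag{2.1}$$
- The set $V$ is locally area minimizing [12]. Hence $\int_V\operatorname{div}_VX\,d\mu=0$ for every smooth compactly supported vector field $X$, where $\operatorname{div}_V$ is the tangential divergence. By a cutoff argument, the same holds when $X$ and its derivatives have Gaussian decay.

The first lemma is a Gaussian counterpart of the tube estimates in [3,14]. The monotonicity argument in its proof is adapted from [4,23].

**Lemma 2.1.** *Let $V$ be as above, and let $z\in\mathbb C^n$ have density $\pi^{-n}\mathrm e^{-\|z\|^2}$. For every $u>0$,*

$$\mathbb E\exp\bigl(-u\operatorname{dist}(z,V)^2\bigr)\le\delta(1+u)^{q-n}.$$

**Proof.** Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Fix a regular point $x_0\in V$ and a vector $w$, and write $y=x-x_0$. For $t>0$ put

$$\phi_t(x)=(\pi t)^{-q}\exp\bigl(-\|y\|^2/t+2\langle y,w\rangle\bigr),\qquad X_t=\phi_t\,\frac{y+tw}{2t}.$$

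With $\Theta$ the orthogonal projector onto the tangent space of $V$ at $x$,

$$\partial_t\phi_t=\phi_t\Bigl(-\frac qt+\frac{\|y\|^2}{t^2}\Bigr),\qquad 
\operatorname{div}_VX_t=\phi_t\Bigl(\frac qt-\frac{\|\Theta y\|^2}{t^2}+\|\Theta w\|^2\Bigr).$$

The sum of these expressions is nonnegative, so $\int_V\phi_t\,d\mu$ is nondecreasing in $t$. Its limit as $t\to0$ is $1$, because $x_0$ is regular. The integral is therefore at least $1$ for all $t$ and $w$. Taking $t=1/u$ and $w=u(z-x_0)$ gives

$$\mathrm e^{-u\|z-x_0\|^2}\le(u/\pi)^q\int_V\mathrm e^{-u\|x-z\|^2}d\mu(x).$$

Regular points are dense in $V$, so $\|z-x_0\|$ may be replaced by $\operatorname{dist}(z,V)$. Now take expectations, using

$$\mathbb E\,\mathrm e^{-u\|x-z\|^2}=(1+u)^{-n}\exp\bigl(-u\|x\|^2/(1+u)\bigr)$$

and (2.1). □

**Lemma 2.2.** *Let $k<j<n$. Let $\mathcal W$ be a complex linear space of $j\times n$ matrices that has dimension at most $k+1$ and contains a matrix of rank $j$. Let $V$ be the closure of the union of the null spaces of the matrices of rank $j$ in $\mathcal W$. Then $V$ is an irreducible algebraic cone of dimension $n-j+l$ for some $0\le l\le k$, and its degree is at most $\binom jl$.*

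**Proof.** Let $k'\le k$ be the dimension of the projective space $\mathbb P(\mathcal W)$, and let $\Omega$ be the Zariski open subset of matrices of rank $j$. The set

$$\{([W],x):[W]\in\Omega,\ Wx=0\}$$

is a vector bundle over $\Omega$. It is thus irreducible of dimension $k'+n-j$. The closure $V$ of its projection is an irreducible cone of dimension $n-j+l$, with $0\le l\le k'$. For generic $x\in V$, the fiber over $x$ has dimension $k'-l$ and is a nonempty open subset of the projective linear space $F_x=\{[W]:Wx=0\}$.

Let $\delta$ be the degree of $V$. A generic linear subspace $E\subseteq\mathbb C^n$ of dimension $j-l+1$ meets $V$ in exactly $\delta$ lines, spanned by such generic points $x^{(1)},\dots,x^{(\delta)}$. A generic projective subspace $\Lambda\subseteq\mathbb P(\mathcal W)$ of dimension $l$ meets each $F_{x^{(a)}}$ in exactly one point, and this point lies in $\Omega$.

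We obtain $\delta$ solutions of the $j$ bilinear equations $Wx=0$ on $\Lambda\times\mathbb P(E)\cong\mathbb P^l\times\mathbb P^{j-l}$. They are isolated. Indeed, a nearby solution has $[W]\in\Omega$, hence $x\in V\cap E$, and $[x]$ then determines $[W]$. By the bihomogeneous Bézout theorem [19], such a system has at most $\binom jl$ isolated solutions. □

Expected projectors like the one in the next lemma are studied in [11]. We need an inequality that holds for all singular values.

**Lemma 2.3.** *Let $M$ be a real matrix with $\tau_{j+2}(M)>0$, and let $U$ be a standard Gaussian matrix with $j$ columns and as many rows as $M$. Then $U^TM$ almost surely has rank $j$, and the orthogonal projector $\Pi$ onto its row space satisfies*

$$\mathbb E\|\Pi x\|^2\le j\,\|Mx\|^2/\tau_{j+2}(M)^2\qquad\text{for all }x.$$

**Proof.** We first show that finitely many weights $w_1\ge w_2\ge\dots\ge0$ with $s=\sum_{a>2}w_a>0$ satisfy

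$$\mathbb E\Bigl(\sum_aw_a\xi_a^2\Bigr)^{-1}\le1/s. \tag{2.2}$$

Lowering $w_1$ and $w_2$ to $w_3$ can only increase the left side. After scaling we may thus assume $w_1=w_2=w_3=1$. Since $1+2w_at\ge(1+2t)^{w_a}$, the left side is

$$\int_0^\infty\prod_a(1+2w_at)^{-1/2}dt\le\int_0^\infty(1+2t)^{-1-s/2}dt=1/s .$$

By rotational invariance, and after discarding null spaces, we may take $M$ to be square and diagonal with positive entries $\sigma_1\ge\sigma_2\ge\cdots$. There are at least $j+3$ entries, so the assertion on the rank is clear. Let $u_a^T$ be the rows of $U$, and put $G=\sum_a\sigma_a^2u_au_a^T$ and $G_i=G-\sigma_i^2u_iu_i^T$. Then $\Pi_{ia}=\sigma_i\sigma_au_i^TG^{-1}u_a$. Changing the sign of $u_i$ shows that $\mathbb E\Pi$ is diagonal. Moreover,

$$\mathbb E\Pi_{ii}\le\sigma_i^2\,\mathbb E\,u_i^TG_i^{-1}u_i=\sigma_i^2\,\mathbb E\operatorname{tr}G_i^{-1}.$$

Let $D$ be $M$ with its $i$th row and column deleted. Then $G_i$ is the Gram matrix of $Dy_1,\dots,Dy_j$, where the $y_a$ are independent standard Gaussian vectors. Consequently,

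$$(G_i^{-1})_{11}=\|(I-Q)Dy_1\|^{-2},$$

where $Q$ is the orthogonal projector onto the span of $Dy_2,\dots,Dy_j$. By (1.4), the $a$th singular value of $(I-Q)D$ is at least $\sigma_{a+j}$. Conditioning on $Q$ and applying (2.2) gives $\mathbb E(G_i^{-1})_{11}\le\tau_{j+2}(M)^{-2}$. The same bound holds for each of the $j$ diagonal entries of $G_i^{-1}$. □

**Theorem 2.4.** *Let $k\ge1$ and $j\ge2k$ be integers, and let $0<v<1$. Let $\mathcal M$ be a real linear space of matrices with $n$ columns, of dimension at most $k+1$. Then*

$$\|Mg\|^2\ge v\,\tau_{j+2}(M)^2\qquad\text{for all }M\in\mathcal M, \tag{2.3}$$

*except on an event of probability at most*

$$\binom jk\,v^{-k}\bigl(v\mathrm e^{1-v}\bigr)^{j/2}. \tag{2.4}$$

*In particular, this probability is*

*(a) at most $(71v)^k$ if $j=4k$;*

*(b) at most $\mathrm e^{-k}$ if $v=1-\varepsilon$, $0<\varepsilon\le1/2$, and $j\ge50k\varepsilon^{-2}\log(1/\varepsilon)$.*

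**Proof.** We may assume that $\mathcal M_+=\{M\in\mathcal M:\tau_{j+2}(M)>0\}$ is nonempty, so that $n>j$. Let $U$ be as in Lemma 2.3, let $\tilde g$ be a copy of $g$, and take $U,g,\tilde g$ independent. The vector $z=(g+\mathrm i\tilde g)/\sqrt2$ has the density in Lemma 2.1.

Let $V_U$ be the cone that Lemma 2.2 associates with the complex span of $U^T\mathcal M$. It is almost surely defined. Conditioning on $U$ and applying Lemmas 2.1 and 2.2, we get for $u>0$

$$\mathbb E\exp\bigl(-u\operatorname{dist}(z,V_U)^2\bigr)\le\max_{0\le l\le k}\binom jl(1+u)^{l-j}=\binom jk(1+u)^{k-j}. \tag{2.5}$$

Now fix $g$ and $M\in\mathcal M_+$. Almost surely, $V_U$ contains the complex null space of $U^TM$. Thus

$$\operatorname{dist}(z,V_U)^2\le\tfrac12\|\Pi g\|^2+\tfrac12\|\Pi\tilde g\|^2 .$$

Given $U$, the variable $\|\Pi\tilde g\|^2$ is chi-squared with $j$ degrees of freedom. Averaging first over $\tilde g$, and then over $U$ with Jensen's inequality and Lemma 2.3, yields

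$$\mathbb E_{U,\tilde g}\exp\bigl(-u\operatorname{dist}(z,V_U)^2\bigr)\ge(1+u)^{-j/2}\exp\Bigl(-\frac{uj}2\,\frac{\|Mg\|^2}{\tau_{j+2}(M)^2}\Bigr).$$

The left side does not involve $M$. We may therefore replace the quotient on the right by its infimum $\rho(g)$ over $\mathcal M_+$. Together with (2.5), this gives

$$\mathbb E\,\mathrm e^{-uj\rho(g)/2}\le\binom jk(1+u)^{k-j/2}.$$

Markov's inequality with $1+u=1/v$ shows that the probability of $\rho(g)<v$ is at most (2.4).

For (a), use $\binom{4k}k\le(256/27)^k$ and $256\mathrm e^2/27<71$.

For (b), put $t=j/k$. Since $v\mathrm e^{1-v}\le\mathrm e^{-\varepsilon^2/2}$, the bound (2.4) is at most $(2\mathrm e\,t\,\mathrm e^{-t\varepsilon^2/4})^k$. It suffices to have $t\varepsilon^2/4-\log t\ge2+\log2$. The left side increases for $t\ge4/\varepsilon^2$. At $t=50\ell/\varepsilon^2$, where $\ell=\log(1/\varepsilon)\ge\log2$, it equals $10.5\ell-\log\ell-\log50>3$. □

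## 3. Bounds for the distance to the least-squares solution

To cover several error measures at once, fix $L,T\in\mathbb R^{n\times n}$ and consider $\|L(Tb-x)\|$. The choice $T=A^\dagger$ gives the square root of the excess for $L=A$, and the error $\|x^\dagger-x\|$ for $L=I$. Define

$$\alpha(m,d)=\inf_{\deg p<m,\ \operatorname{rank}R\le d}\|L(T-p(A)-R)\|_F=\inf_{\deg p<m}\tau_d\bigl(L(T-p(A))\bigr).$$

The two expressions agree because a truncated singular value decomposition of $L(T-p(A))$ has its range in $\mathcal R(L)$. For $0<\varepsilon\le1/2$, put

$$c=c(\varepsilon)=\lceil50\varepsilon^{-2}\log(1/\varepsilon)\rceil+5 .$$

We allow the Krylov space to be augmented by a fixed subspace, as in [2].

**Theorem 3.1.** *Let $b$ satisfy (1.2), let $m\ge1$, and let $\mathcal S$ be a fixed subspace of dimension at most $m$. With probability at least $1-\mathrm e^{-m}$,*

$$\|L(Tb-x)\|^2\ge(1-\varepsilon)\,\alpha(m,cm)^2\qquad\text{for all }x\in\mathcal K_m+\mathcal S. \tag{3.1}$$

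*For $0<v<1$, the same inequality holds with right side $v\,\alpha(m,6m+3)^2$ with probability at least $1-(71v)^m$.*

**Proof.** Let $\mathcal M_0=\operatorname{span}\{LT,L,LA,\dots,LA^{m-1}\}$. Let $Q$ be the orthogonal projector onto

$$L\mathcal S+\{M\hat b:M\in\mathcal M_0\}.$$

It is deterministic and has rank at most $2m+1$. Apply Theorem 2.4 to $(I-Q)\mathcal M_0$ with $k=m$.

Write $x=p(A)b+s$ with $\deg p<m$ and $s\in\mathcal S$, and put $M=L(T-p(A))$. Then $(I-Q)L(Tb-x)=(I-Q)Mg$. On the event (2.3), it follows from (1.4) that

$$\|L(Tb-x)\|^2\ge v\,\tau_{j+2}\bigl((I-Q)M\bigr)^2\ge v\,\alpha(m,j+2m+3)^2 .$$

Use case (b) with $j=(c-5)m$ for the first assertion, and case (a) for the second. □

Taking $L=A$ and $T=A^\dagger$ proves (1.3). Since (3.1) covers every vector of the space, it applies to the RRGMRES iterate $x_{m-1}$, to restarted iterations that stay within $\mathcal K_m$, and to any regularization of the projected problem.

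**Corollary 3.2.** *Let $b=g$, and let*

$$E_m=\inf_{\dim\mathcal S\le m}\ \mathbb E\min_{x\in\mathcal K_m+\mathcal S}\|L(Tb-x)\|^2$$

*be the mean square error attainable with the best fixed augmentation. Then*

$$(1-\mathrm e^{-m})(1-\varepsilon)\,\alpha(m,cm)^2\le E_m\le\alpha(m,m)^2 .$$

**Proof.** The lower bound follows from Theorem 3.1. For the upper bound, take $p$ with $\deg p<m$ and $R$ with $\operatorname{rank}R\le m$. Choose $\mathcal S=\mathcal R(R)$ and $x=p(A)g+Rg$. The mean square error of $x$ is $\|L(T-p(A)-R)\|_F^2$. □

Thus, for pure noise, a suitably augmented method is accurate after $O(m)$ steps precisely when $A^\dagger$ is close to a polynomial of degree $O(m)$ in $A$ plus a matrix of rank $O(m)$. The two reasons for success in [7] correspond to the two summands. Proposition 5.2 will show that the upper bound fails without augmentation.

## 4. Matrices that are not range symmetric

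For an exactly singular matrix, a direct argument gives a bound that is sharp to within one step. The spaces $A\mathcal K_m$ and $A\mathcal K_m^*$ depend on $b$ only through $Ab$, so they carry no information about the noise in the null space of $A$.

**Theorem 4.1.** *Let $b$ satisfy (1.2), and let $x_m$ be the $m$th GMRES or RRGMRES iterate. Then $\|A(x_m-x^\dagger)\|^2$ stochastically dominates $\sum_{i>m}\xi_i^2\sin^2\theta_i$. In particular,*

$$\mathbb E\|A(x_m-x^\dagger)\|^2\ge s_m:=\sum_{i>m}\sin^2\theta_i, \tag{4.1}$$

*and for $t>0$ the excess is at least $s_m-2\sqrt{ts_m}$ with probability at least $1-\mathrm e^{-t}$.*

**Proof.** Let $Q$ be the orthogonal projector onto $A\mathcal K_m$ or $A\mathcal K_m^*$, respectively. Then $A(x^\dagger-x_m)=(P-Q)b$. Condition on $P'g$. This fixes $Ab$ and hence $Q$, and it leaves the distribution of $(I-P')g$ unchanged. We have

$$(P-Q)b=a+Ng,\qquad N=(P-Q)(I-P'),$$

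where $a$ is now fixed. By (1.4), $\sigma_i(N)\ge\sin\theta_{i+m}$.

In the singular bases of $N$, the squared norm of $a+Ng$ has the distribution of $\sum_i(a_i+\sigma_i(N)\xi_i)^2$. The terms are independent, and each stochastically dominates $\sigma_i(N)^2\xi_i^2$. This proves the first assertion and (4.1).

The last assertion follows from the inequality of Laurent and Massart [17]: for $w_i\ge0$, the event $\sum w_i(\xi_i^2-1)<-2(t\sum w_i^2)^{1/2}$ has probability at most $\mathrm e^{-t}$. □

**Example 4.1.** Prescribe two subspaces of dimension $r$ with $\theta_1<\pi/2$, and let $1\le m\le r$. Choose orthonormal bases $U$ and $V$ with $U^TV=\Gamma=\operatorname{diag}(\gamma_i)$, where $\gamma_i=\cos\theta_i$. Let $A=UDV^T$, where $D$ is diagonal with

$$D_{ii}=it/\gamma_i\quad(i<m),\qquad D_{ii}=\gamma_i\quad(i\ge m).$$

Take $b=g$, $w=U^Tg$ and $y=V^Tg$. The GMRES excess is the minimum of $\|w-p(D\Gamma)Dy\|^2$ over $\deg p<m$.

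Choose $p(z)=\tilde p(z/t)$, where $\tilde p(0)=1$ and $\tilde p(i)=\gamma_iw_i/(ity_i)$ for $1\le i<m$. The first $m-1$ entries of $w-p(D\Gamma)Dy$ vanish. As $t\to\infty$, the coefficients of $\tilde p$ stay bounded, so the other entries tend to $w_i-\gamma_iy_i$, which has variance $\sin^2\theta_i$. The excess is bounded by $\|g\|^2$. Hence

$$\limsup_{t\to\infty}\mathbb E\|A(x_m-x^\dagger)\|^2\le s_{m-1},$$

and (4.1) is sharp to within one step.

This example also shows that the rank in (1.3) must grow linearly with $m$. Let $m\ge2$, and suppose that exactly $m-1$ angles are nonzero. Then the expected excess tends to zero. On the other hand, for $L=A$ and $T=A^\dagger$, the identity $A(A^\dagger-p(A))(I-P')=P(I-P')$ gives

$$\alpha(m,d)^2\ge s_d, \tag{4.2}$$

so that $\alpha(m,m-2)\ge\sin\theta_{m-1}>0$.

The proof of Theorem 4.1 gives nothing once $A$ is perturbed to a nonsingular matrix. Theorem 3.1 has no such limitation. For $\lambda>0$, let

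$$J_\lambda(x)=\|b-Ax\|^2+\lambda^2\|x\|^2,\qquad T_\lambda=(A^TA+\lambda^2I)^{-1}A^T,$$

so that $T_\lambda b$ minimizes $J_\lambda$, and define

$$\Delta_\lambda=\lambda\,(AT_\lambda-T_\lambda A)(A^TA+\lambda^2I)^{-1/2}.$$

The matrix $\Delta_\lambda$ vanishes exactly when $A$ is normal, and it tends to $P(I-P')$ as $\lambda\to0$.

**Theorem 4.2.** *Let $A$ be any square matrix, let $\lambda>0$ be fixed, and let $b$, $m$ and $\mathcal S$ be as in Theorem 3.1. With probability at least $1-\mathrm e^{-m}$,*

$$J_\lambda(x)-\min J_\lambda\ge(1-\varepsilon)\sum_{i>2cm}\sigma_i(\Delta_\lambda)^2\qquad\text{for all }x\in\mathcal K_m+\mathcal S .$$

**Proof.** Take $L=(A^TA+\lambda^2I)^{1/2}$ and $T=T_\lambda$. Then $J_\lambda(x)-\min J_\lambda=\|L(Tb-x)\|^2$. Put $S=AL^{-1}$ and $C=\lambda L^{-1}$, so that $S^TS+C^TC=I$, and consider the linear map

$$\Phi(M)=SMC-CMS=\begin{pmatrix}SM&CM\end{pmatrix}\begin{pmatrix}C\\-S\end{pmatrix}.$$

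The first factor has Frobenius norm $\|M\|_F$, and the second has orthonormal columns. Thus $\Phi$ does not increase the Frobenius norm. It also at most doubles the rank. Therefore $\tau_{2d}(\Phi(M))\le\tau_d(M)$.

For $M=LE$ with $E=T-p(A)$,

$$\Phi(M)=(AE-EA)C=(AT-TA)C=\Delta_\lambda,$$

whatever the polynomial $p$. Hence $\alpha(m,d)\ge\tau_{2d}(\Delta_\lambda)$, and Theorem 3.1 applies. □

Theorem 4.2 covers the Arnoldi–Tikhonov methods of [18]. If a fixed fraction of the singular values of $\Delta_\lambda$ is bounded away from zero, then with high probability these methods need a number of steps proportional to $n$ to bring $J_\lambda-\min J_\lambda$ below a small multiple of $n$.

To compare with Theorem 4.1, suppose that $A$ has numerical rank $r$, in the sense that

$$\eta=\max\{\lambda/\sigma_r(A),\ \sigma_{r+1}(A)/\lambda\}<1 .$$

Let $P$, $P'$ and the $\theta_i$ refer for the moment to the leading $r$ left and right singular vectors. The singular value decomposition gives

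$$\|AT_\lambda-P\|\le\eta^2,\qquad\|T_\lambda A-P'\|\le\eta^2,\qquad\|C-(I-P')\|\le\eta .$$

Hence $\|\Delta_\lambda-P(I-P')\|\le3\eta$, and $\sigma_i(\Delta_\lambda)\ge\sin\theta_i-3\eta$. The obstruction of Theorem 4.1 thus persists for nearly singular matrices.

## 5. Application to overdetermined systems

Let $\tilde A\in\mathbb R^{n\times r}$, $n>r$, have full column rank. Following [7, Section 5], put $A=[\tilde A\ \ 0]\in\mathbb R^{n\times n}$. Then $P'$ projects onto the first $r$ coordinates. The diagonal entries of $P$ are the leverage scores of the equations, and the first $r$ equations have total leverage

$$h=\sum_{i=1}^rP_{ii}=\|PP'\|_F^2=\sum_{i=1}^r\cos^2\theta_i .$$

Since $\operatorname{tr}P=r$, the mean of $h$ over all orderings of the equations is $r^2/n$. Multiplying $\tilde A$ on the right by a nonsingular preconditioner does not change $h$.

For every $\hat b$, Theorem 4.1 shows that the expected excess is at least $r-m-h$. For pure noise we can describe the whole convergence curve. Let $d_m$ be the dimension of $A\mathcal K_m$ for GMRES, and that of $A\mathcal K_m^*$ for RRGMRES. Thus $d_m=m$ until these spaces stop growing.

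**Theorem 5.1.** *Let $A=[\tilde A\ \ 0]$ and $b=g$. The GMRES and RRGMRES iterates satisfy*

$$\Bigl|\,\mathbb E\|A(x_m-x^\dagger)\|^2-(r-\mathbb E\,d_m)\Bigr|\le h. \tag{5.1}$$

*Moreover, for either method there are independent standard Gaussian variables $\xi_1,\dots,\xi_r$, on an enlarged probability space, such that*

$$\mathbb E\max_m\Bigl(\|A(x_m-x^\dagger)\|-\Bigl(\sum_{i>d_m}\xi_i^2\Bigr)^{1/2}\Bigr)^2\le2h. \tag{5.2}$$

**Proof.** Let $Q_m$ be the projector used in the proof of Theorem 4.1. It is a function of $P'g$. Given $P'g$, the mean of the excess is

$$\|(P-Q_m)P'g\|^2+(r-d_m)-\|(P-Q_m)P'\|_F^2 .$$

The first term is at most $\|PP'g\|^2$, which has mean $h$. The subtracted term lies between $0$ and $h$. This proves (5.1).

Let $\tilde g$ be an independent copy of $g$. The vector $g^*=P'\tilde g+(I-P')g$ is standard Gaussian and independent of $P'g$. Choose, as a measurable function of $P'g$, an orthonormal basis of $\mathcal R(A)$ whose first $d_m$ vectors span $\mathcal R(Q_m)$ for each $m$. The coordinates $\xi_i$ of $Pg^*$ in this basis are independent standard Gaussian variables, and

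$$\|(P-Q_m)g^*\|^2=\sum_{i>d_m}\xi_i^2 .$$

For all $m$, we have $\|(P-Q_m)(g-g^*)\|\le\|PP'(g-\tilde g)\|$. The right side has mean square $2h$, which proves (5.2). □

Let $r\to\infty$ with $h/r\to0$. When $n/r\to\infty$, the latter holds outside a vanishing fraction of the orderings of the equations. By (5.2) and Kolmogorov's maximal inequality,

$$\max_m\Bigl|\frac{\|A(x_m-x^\dagger)\|^2}r-\Bigl(1-\frac{d_m}r\Bigr)\Bigr|\longrightarrow0$$

in probability. Until breakdown, the convergence curve is therefore a straight line, whatever the singular values of $\tilde A$. Minimizing over $m$ columns chosen in advance gives the same line.

In this limit with $m$ fixed, the excess is asymptotic to $r$, while (4.2) gives $\alpha(m,cm)^2\ge r-cm-h$. The factor $1-\varepsilon$ in (1.3) therefore cannot be replaced by a constant larger than one.

Slow convergence does not require many additional equations. A single one in a random direction is enough.

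**Proposition 5.2.** *Let $A_1\in\mathbb R^{r\times r}$ be nonsingular, and let $0<\theta<\pi/2$. Let $z$ be independent of $g$ and uniformly distributed on the sphere of radius $\tan\theta$ in $\mathbb R^r$. Put*

$$\tilde A=\begin{pmatrix}A_1\\z^TA_1\end{pmatrix},\qquad b=\tilde A\hat x+g,$$

*where $\hat x$ is fixed. For $m\le r$, the GMRES and RRGMRES iterates for the padded system satisfy*

$$\mathbb E\|A(x_m-x^\dagger)\|^2\ge(1-m/r)\sin^2\theta\cos^2\theta .$$

**Proof.** The range of $Q_m$ consists of the vectors $(y,z^Ty)$ with $y$ in a subspace $\mathcal Y\subseteq\mathbb R^r$ of dimension at most $m$. This subspace is determined by $A_1$ and the first $r$ entries of $b$. It is thus independent of $z$ and of the last entry $g_n$ of $g$.

Let $e_n$ be the last axis vector, let $P_{\mathcal Y}$ be the orthogonal projector onto $\mathcal Y$, and put $f(s)=s/(1+s)$. Then $\|Pe_n\|^2=f(\|z\|^2)$ and $\|Q_me_n\|^2=f(\|P_{\mathcal Y}z\|^2)$. Averaging over $g_n$ and using the concavity of $f$, we bound the conditional mean of the excess from below by

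$$\|(P-Q_m)e_n\|^2=f(\|z\|^2)-f(\|P_{\mathcal Y}z\|^2)\ge\cos^4\theta\,\|(I-P_{\mathcal Y})z\|^2 .$$

The last squared norm has mean at least $(1-m/r)\tan^2\theta$. □

In this example, let $B=\binom{I}{z^T}$. Then $Ap(A)=BA_1p(A_1)[I\ \ 0]$. The matrix $P-B[I\ \ 0]$ vanishes on $\mathcal R(A)$ and so has rank at most one. For $L=A$ and $T=A^\dagger$ it follows that

$$\alpha(m,1)\le\sec\theta\,\min_{\deg p<m}\|I-A_1p(A_1)\|_F .$$

When $A_1$ is symmetric positive definite and well conditioned, this bound decreases geometrically. For pure noise, augmentation by one suitable vector then gives fast convergence, whereas the expected excess of GMRES and RRGMRES stays above a straight line until step $r$.

## 6. Conclusion

For data with white Gaussian noise, a Krylov space approximates the least-squares solution essentially no better than a fixed polynomial in $A$ plus a fixed matrix whose rank is proportional to the number of steps. Many sizable angles between the ranges of $A$ and $A^T$ rule out fast convergence, also for nearly singular matrices. Zero padding does provide a least-squares solution without the transpose when breakdown is late. For tall noisy systems and most orderings of the equations, however, the excess becomes small compared with the noise in $\mathcal R(A)$ only after nearly as many steps as there are unknowns.

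The converse in Corollary 3.2 requires pure noise and a subspace chosen with knowledge of $A$, and we have not determined the optimal dependence of $c$ on $\varepsilon$.
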